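# Differentially Private Distance Queries Beyond ℓ₁ Embeddings: A Threshold at p = 3 and Tight Bounds for Symmetric Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ private points in a ball of radius $R$, we want to publish a differentially private (DP) data structure that estimates $\sum_{x\in X}\|x-y\|$ for any query $y$. For $\ell_2$, this is possible with relative error $\alpha$ and additive error $\tilde O(R/\epsilon)$ in every dimension [BLM+24, LHR+24]. Those constructions embed the norm into $\ell_1$, which cannot be done for $\ell_p$ with $p>2$. We show that the true boundary lies elsewhere.

- Under pure DP, the guarantee extends to $\ell_p$ if and only if $p\le3$. Under approximate DP, it extends if and only if $p\le4$.
- Above these thresholds, the optimal dimension-free additive errors are $\tilde\Theta(\frac R\epsilon(\epsilon n)^{\frac{p-3}{p-2}})$ and $\tilde\Theta(\frac R\epsilon(\epsilon n)^{\frac{p-4}{p-2}})$. They are attained in polynomial time for fixed $p$ and $\alpha$.
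- For every symmetric norm, an explicit formula gives the optimal additive error of a constant-factor approximation, up to logarithms. It is attained in nearly linear time.

The main idea is to take a private coordinatewise median inside a short sketch. Subtracting this median makes the sketches of the data and of the query nearly sparse.

## 1 Introduction

This paper determines which symmetric norms admit private distance queries with small additive error in high dimension. Let $\|\cdot\|$ be a norm on $\mathbb R^d$, and let $B$ be its ball of radius $R$ about the origin.

> **Problem 1 (DP Distance Query).** Given $X=(x_1,\dots,x_n)\in B^n$, publish a DP data structure from which $A'=\sum_i\|x_i-y\|$ can be estimated for any $y\in B$. The whole structure is released, so it can be queried any number of times.

Huang and Roth [HR14] introduced this problem and asked which metrics other than $\ell_1$ are well suited to privacy. It is the distance-kernel case of DP kernel density estimation. We use the error measure of [BLM+24].

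> **Definition 1.1 (Error).** A data structure has error $(1+\alpha,Z)$ if, for every $X$ and $y$, its answer $A$ satisfies $\mathbb E|A-A'|\le\alpha A'+Z$.

The answer $0$ achieves $\alpha=1$. Any constant-factor approximation, suitably rescaled, achieves some constant $\alpha<1$.

For $\ell_2$, Liu, Hu, Reneau, Song and Liu [LHR+24] improve on [BLM+24] and obtain error $(1+\alpha,O(\alpha^{-1}\epsilon^{-1}R\log^2n))$, which does not involve $d$. To our knowledge, no such bound was known for any $p>2$. Both papers also treat $\|x-y\|_p^p$, but a sum of $p$-th powers does not determine the sum of distances.

> **Theorem 1.1 (Informal Version of Theorem 3.1 and Corollary 4.1).** Fix $2<p<\infty$ and $0<\alpha<1$. The best additive error for $\ell_p$ that is achievable in all dimensions is
> $$\tilde\Theta\Big(\frac R\epsilon\max\big\{1,(\epsilon n)^{\frac{p-3}{p-2}}\big\}\Big)\ \text{ under $\epsilon$-DP},\qquad \tilde\Theta\Big(\frac R\epsilon\max\big\{1,(\epsilon n)^{\frac{p-4}{p-2}}\big\}\Big)\ \text{ under $(\epsilon,\delta)$-DP}.$$
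> Here $\delta$ is a small inverse polynomial in $n$. INIT takes polynomial time, and QUERY takes $O(d+\log n)$ time.

The numbers 3 and 4 govern all *symmetric* norms, meaning those invariant under permutations and sign changes of the coordinates. For integers $1\le s\le k\le d$, put
$$\lambda(k)=\|e_1+\dots+e_k\|,\qquad \rho_{s,k}=\frac{\lambda(s)}{\lambda(k)},\qquad \Gamma_q=\max_{s\le k}\ \frac ks\,\rho_{s,k}^{\,q}.$$
For example, $\Gamma_q=d^{\max\{0,1-q/p\}}$ for $\ell_p$, and $\Gamma_3=\Gamma_4=d/k$ for the top-$k$ norm.

> **Theorem 1.2 (Informal Version of Theorem D.1 and Corollary D.1).** For every symmetric norm, the best additive error of a constant-factor approximation, in the worst case over $n$, is $\tilde\Theta(R\Gamma_3/\epsilon)$ under $\epsilon$-DP and $\tilde\Theta(R\sqrt{\Gamma_4}/\epsilon)$ under $(\epsilon,\delta)$-DP.
>
> For each fixed $\alpha\in(0,1)$, error $(1+\alpha,\tilde O(R/\epsilon))$ is achievable if and only if $\Gamma_3$, respectively $\Gamma_4$, is polylogarithmic in $d$.

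The restriction to constant factors in the first statement is necessary. For $\ell_\infty$ we have $\Gamma_3=d$, yet the additive error under pure DP becomes $d^{2-o(1)}R/\epsilon$ as $\alpha\to0$ (Appendix E).

| Reference | Norm | Privacy | Approximation | Additive error, in units of $R/\epsilon$ |
|---|---|---|---|---|
| [LHR+24] | $\ell_2$ | pure | $1+\alpha$ | $\tilde O(1)$ |
| Theorem 1.1 | $\ell_p$, $2<p\le3$ | pure | $1+\alpha$ | $\tilde\Theta(1)$ |
| Theorem 1.1 | $\ell_p$, $p>3$ | pure | $1+\alpha$ | $\tilde\Theta((\epsilon n)^{(p-3)/(p-2)})$ |
| Theorem 1.1 | $\ell_p$, $2<p\le4$ | approximate | $1+\alpha$ | $\tilde\Theta(1)$ |
| Theorem 1.1 | $\ell_p$, $p>4$ | approximate | $1+\alpha$ | $\tilde\Theta((\epsilon n)^{(p-4)/(p-2)})$ |
| Theorem 1.2 | symmetric | pure | constant | $\tilde\Theta(\Gamma_3)$ |
| Theorem 1.2 | symmetric | approximate | constant | $\tilde\Theta(\sqrt{\Gamma_4})$ |

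*Table 1: Comparison with [LHR+24], for fixed $p$ and $\alpha$.*

**Related Work.** Appendix A discusses earlier results and the origins of our tools.

**Organization.** Section 2 gives background and an overview. Section 3 builds the data structure and applies it to $\ell_p$. Section 4 proves the lower bound, and Section 5 concludes. Appendices D and E treat symmetric norms and $\ell_\infty$.

## 2 Preliminaries

**Notation.** In all proofs we scale so that $R=1$ and $\|e_1\|=1$. We write $z_j^*$ for the $j$-th largest absolute value of an entry of $z$, with $z^*_j=0$ beyond the dimension. The map $z\mapsto z_j^*$ is 1-Lipschitz for $\ell_\infty$. The function $\mathrm{soft}_\tau(t)=\mathrm{sign}(t)\max\{|t|-\tau,0\}$ acts on vectors entrywise.

A *signed hash* $S:\mathbb R^d\to\mathbb R^b$ is given by $(Sa)_i=\sum_{j:h(j)=i}\sigma_ja_j$. The buckets $h(j)$ and the signs $\sigma_j$ are independent and uniform.

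We assume $0<\epsilon\le1$, $0\le\delta\le1/e$ and $n\ge1/\epsilon$. To treat both notions of privacy together, set
$$(n_\star,\ell_\delta)=(\epsilon n,\ 1)\ \text{ if }\delta=0,\qquad (n_\star,\ell_\delta)=(\epsilon^2n^2,\ \ln(1/\delta))\ \text{ if }\delta>0.$$
A tilde hides powers of $\ell_\delta\log(2n)$. For general symmetric norms it also hides powers of $\log(2d)$. Running times count real arithmetic operations.

### 2.1 Differential Privacy

> **Definition 2.1 ([DMNS06]).** An algorithm $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(X)\in E]\le e^\epsilon\Pr[M(X')\in E]+\delta$ for all events $E$ and all $X,X'$ that differ in one record. The case $\delta=0$ is called pure, or $\epsilon$-DP.

We use the Laplace mechanism, basic adaptive composition, group privacy, and the following two tools. See [DR14] for all of them.

- **Exponential mechanism.** Given $k$ candidates whose scores have sensitivity $\Delta$, an $\epsilon$-DP algorithm selects one whose score falls short of the best by more than $t$ with probability at most $ke^{-\epsilon t/(2\Delta)}$. The expected shortfall is $O(\Delta\log(2k)/\epsilon)$.
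- **Advanced composition.** Running $m$ algorithms, each $\epsilon_0$-DP, is $(\epsilon_0\sqrt{2m\ln(1/\delta)}+m\epsilon_0(e^{\epsilon_0}-1),\delta)$-DP.

### 2.2 The Data Structure of [LHR+24]

The $\ell_1$ structure of [LHR+24] keeps a tree of noisy counts and sums for each coordinate. Euclidean data are first mapped into $\ell_1$ by a Gaussian matrix with $O(\alpha^{-2}\log n)$ rows, and this step removes the dependence on $d$.

There is no analogous map for $p>2$. Since $\ell_1$ has cotype 2, a linear embedding of $\ell_p^d$ into it has distortion $\Omega(d^{1/2-1/p})$. More generally, any data-independent sketch that approximates $\ell_p^d$ distances within a constant needs $\Omega(d^{1-2/p})$ bits [BJKS04].

### 2.3 High-Level Overview

Suppose we tolerate additive error $\tau$ per record, so that $Z\approx n\tau$.

1. **Sketch.** After random rescaling and thresholding, a point of the unit $\ell_p$ ball has about $\tau^{-p}$ nonzero coordinates. Hashing reduces the length to $m\approx(\tau^{-p})^{1-2/p}=\tau^{2-p}$. The *difference* of two sketches has only a few entries that are large relative to the distance.
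2. **Center.** We publish a median of each of the $m$ coordinates. This needs $\epsilon n\gtrsim m$ under pure DP and $\epsilon n\gtrsim\sqrt m$ under approximate DP.
3. **Sparsify and release.** After subtracting the median, we keep a few entries of each sketch. Records and queries now range over a set of polynomial size, so private multiplicative weights applies.

Under pure DP we get $\epsilon Z\approx\tau m\approx\tau^{3-p}$, and under approximate DP we get $\epsilon Z\approx\tau\sqrt m\approx\tau^{2-p/2}$. These stay bounded as $\tau\to0$ exactly when $p\le3$ and $p\le4$, respectively.

## 3 A Median-Centered Private Data Structure

### 3.1 Key Observation and New Data Structure

Call $c\in\mathbb R^m$ a *center* of $v_1,\dots,v_n\in\mathbb R^m$ if, in each coordinate $j$, at least $n/3$ of the values $v_{ij}$ are at most $c_j$ and at least $n/3$ are at least $c_j$. A center need not resemble any $v_i$. Even so, differences from it inherit the sparsity of differences from the $v_i$.

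> **Lemma 3.1.** If $c$ is a center of $v_1,\dots,v_n$, then for every $v\in\mathbb R^m$ and every integer $H\ge1$,
> $$\|v-c\|_\infty\le\frac3n\sum_i\|v-v_i\|_\infty,\qquad (v-c)^*_{6H}\le\frac6n\sum_i(v-v_i)^*_H.$$

*Proof.* For each $j$, at least $n/3$ indices $i$ satisfy $|(v-v_i)_j|\ge|(v-c)_j|$. This gives the first bound.

For the second, suppose $t=(v-c)^*_{6H}>0$, and let $J$ index the $6H$ largest entries of $|v-c|$. At least $2Hn$ pairs $(i,j)\in[n]\times J$ satisfy $|(v-v_i)_j|\ge t$. Suppose $n'$ indices $i$ occur in at least $H$ of these pairs. Then $2Hn\le6Hn'+Hn$, so $n'\ge n/6$. Each such $i$ has $(v-v_i)^*_H\ge t$. ∎

The data structure works with any sketch of the following kind.

> **Definition 3.1 (Sparse Sketch).** Consider a random pair of maps $\Phi:B\to\mathbb R^m$ and $N:\mathbb R^m\to[0,\infty)$, where $\Phi(0)=0$ and $N$ is 1-Lipschitz for $\ell_\infty$. It is a *sparse sketch* with accuracy $(\alpha,\tau)$, length $m$, sparsity $H$ and stretch $\Lambda\ge1$ if, for all $x,y\in B$, with $r=\|x-y\|$ and $\Delta=\Phi(x)-\Phi(y)$,
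> $$\text{(S1)}\ \ \mathbb E|N(\Delta)-r|\le\alpha r+\tau,\qquad\text{(S2)}\ \ \mathbb E\Delta^*_H\le\alpha r+\tau,\qquad\text{(S3)}\ \ \mathbb E\|\Delta\|_\infty\le\Lambda r.$$

**Algorithm 1: INIT$(X)$**

1. Draw $(\Phi,N)$. Let $U=\lceil2n^2\Lambda\rceil$ and $G=\frac1n\mathbb Z\cap[-U,U]$. Let $v(x)$ be the point of $G^m$ nearest to $\Phi(x)$.
2. For each $j\in[m]$, select $c_j\in G$ by the exponential mechanism with score
$$\min\big\{\#\{i:v(x_i)_j\le c_j\},\ \#\{i:v(x_i)_j\ge c_j\}\big\}.$$
Use privacy parameter $\epsilon_0=\epsilon/(2m)$ if $\delta=0$, and $\epsilon_0=\epsilon/(8\sqrt{m\ell_\delta})$ otherwise.
3. Obtain $w(x)$ from $v(x)-c$ by keeping the $6H$ entries of largest magnitude and zeroing the rest. It lies in the set $\mathcal W$ of $6H$-sparse vectors with entries in $\frac1n\mathbb Z\cap[-2U,2U]$.
4. For $w,w'\in\mathcal W$, define
$$f(w,w')=\min\{2,N(w-w')\},\quad\omega(w)=\min\{2,\|w\|_\infty\},\quad Q_{w'}(w)=\frac{f(w,w')-f(0,w')}{\omega(w)},$$
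with $Q_{w'}(0)=0$. Let $\nu$ be the histogram on $\mathcal W$ to which record $i$ adds weight $\omega(w(x_i))$ at $w(x_i)$.
5. Apply Fact C.1 to $\nu$ and $\{Q_{w'}\}$, with privacy parameter $\epsilon/2$ and $\beta=\alpha/\Lambda$, to obtain $\hat\nu$.
6. Publish $\Phi$, $c$, and the table of values $nf(0,w')+\langle Q_{w'},\hat\nu\rangle$ for $w'\in\mathcal W$, clipped to $[0,2n]$.

**Algorithm 2: QUERY$(y)$.** Compute $w(y)$ and return its table entry.

Since $N$ is 1-Lipschitz, $|Q_{w'}|\le1$, as Fact C.1 requires. By construction,
$$\sum_if(w(x_i),w')=nf(0,w')+\langle Q_{w'},\nu\rangle.\tag{3.1}$$

### 3.2 Time Complexity

> **Lemma 3.2 (Init and Query Time).** INIT uses $n$ evaluations of $\Phi$, and $(2nm\Lambda/\alpha)^{O(H)}$ further operations and evaluations of $N$. QUERY uses one evaluation of $\Phi$ and $O(m+H\log(2nm\Lambda))$ further operations.

*Proof.* We have $|\mathcal W|=(2nm\Lambda)^{O(H)}$, and each step of INIT is polynomial in $n$, $m$, $|\mathcal W|$ and $1/\beta$. QUERY performs one selection and one lookup. ∎

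In our sketches, a hash bucket that receives no coordinate is identically zero. We set $c_j=0$ there and do not store it. In the query time, $m$ then counts only the nonempty buckets.

### 3.3 Privacy Guarantees

> **Lemma 3.3 (Differential Privacy).** Step 2 is $(\epsilon/2,\delta)$-DP, and Algorithm 1 is $(\epsilon,\delta)$-DP.

*Proof.* The sketch does not depend on the data. Each score in Step 2 has sensitivity 1, so the first claim follows from basic or advanced composition. For any fixed $\Phi$ and $c$, replacing one record changes $\nu$ by at most 4 in $\ell_1$. Hence Step 5 is $\epsilon/2$-DP. Step 6 is post-processing. ∎

### 3.4 Error Guarantee

For a large absolute constant $C$, consider the condition
$$n_\star\ge Cm\,\ell_\delta\ln^2(2nmU).\tag{3.2}$$
The best score in Step 2 is at least $n/2$. So under (3.2), $c$ fails to be a center of the $v(x_i)$ with probability at most $m|G|e^{-\epsilon_0n/12}\le1/n$.

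> **Lemma 3.4 (Error Guarantee).** Suppose $\alpha\le1$, $\tau\ge1/n$, and (3.2) holds. Then
> $$\mathbb E|A-A'|\le25\alpha A'+O\Big(n\tau+\frac{\Lambda^2H^2\log^2(2nm\Lambda)}{\alpha^2\epsilon}\Big).$$

*Proof.* Let $X^+=\{x_1,\dots,x_n,y\}$. Let $\mathcal E$ be the event that $c$ is a center and $\|\Phi(x)\|_\infty\le U$ for all $x\in X^+$. By (S3) and Markov's inequality, $\Pr[\mathcal E^c]\le2/n$. Since $A,A'\in[0,2n]$, the complement contributes at most 4 to the error.

On $\mathcal E$ we have $\|v(x)-\Phi(x)\|_\infty\le1/n$ for $x\in X^+$. Write $\bar r(x)=\frac1n\sum_i\|x-x_i\|$. By the triangle inequality,
$$n\bar r(y)=A',\qquad\sum_i\bar r(x_i)\le2A'.\tag{3.3}$$

**Part I: sketching and sparsification.** On $\mathcal E$, Lemma 3.1 gives, for $x\in X^+$,
$$\|w(x)-(\Phi(x)-c)\|_\infty\le e(x):=\frac{13}n+\frac6n\sum_i(\Phi(x)-\Phi(x_i))^*_H.$$
By (S2), $\mathbb Ee(x)\le6\alpha\bar r(x)+19\tau$. All true distances are at most 2 and $N$ is 1-Lipschitz, so on $\mathcal E$,
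$$\big|f(w(x_i),w(y))-\|x_i-y\|\big|\le\big|N(\Phi(x_i)-\Phi(y))-\|x_i-y\|\big|+e(x_i)+e(y).$$
By (S1) and (3.3), the sum of the right side over $i$ has expectation at most $19\alpha A'+39n\tau$.

**Part II: private release.** By (3.1), the remaining error is at most $\max_{w'}|\langle Q_{w'},\hat\nu-\nu\rangle|$. Condition on the sketch and on $c$, which together determine $\mathcal E$. Fact C.1 bounds the conditional expectation by
$$\beta\|\nu\|_1+O(\beta^{-2}\epsilon^{-1}\log^2|\mathcal W|).$$
On $\mathcal E$, Lemma 3.1 gives
$$\|\nu\|_1\le\sum_i\|v(x_i)-c\|_\infty\le6+\frac3n\sum_{i,i'}\|\Phi(x_i)-\Phi(x_{i'})\|_\infty.$$
By (S3) and (3.3), the right side has expectation at most $6+6\Lambda A'$. Substituting $\beta=\alpha/\Lambda$ and adding Part I proves the lemma. ∎

### 3.5 High Dimensional ℓ_p Distance Query

In this subsection, constants may depend on $p\in(2,\infty)$. We insert a soft threshold into Andoni's max-stability sketch [And17], which makes its length independent of $d$.

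> **Lemma 3.5.** For $\alpha,\tau\in(0,1]$, the unit ball of $\ell_p^d$ has a sparse sketch with accuracy $(O(\alpha),2\tau)$, length $(2/\alpha)^{O(1)}\tau^{2-p}\ln(2/\tau)$, and sparsity and stretch $(2/\alpha)^{O(1)}$. Evaluating $\Phi$ takes $O(d/\alpha^2)$ time.

*Proof.* Draw independent standard exponential variables $\xi_1,\dots,\xi_d$ and a signed hash $S$ with $b$ buckets. One *block* of the sketch is $Su(x)$, where
$$u(x)_j=\mathrm{soft}_\tau(x_j\xi_j^{-1/p}).$$
Fix $x\neq y$, and put $z=x-y$, $r=\|z\|_p$ and $a=u(x)-u(y)$.

**Before hashing.** The variable $Y=\max_j|z_j|\xi_j^{-1/p}$ has the law of $r\xi_1^{-1/p}$. Thus $\mathbb EY=\gamma_pr$ for a constant $\gamma_p\ge1$, and $\mathbb EY^2=O(r^2)$ because $p>2$. Also $Y-2\tau\le\|a\|_\infty\le Y$.

We have $|a_j|\le|z_j|\xi_j^{-1/p}$, and $a_j=0$ unless $u(x)_j$ or $u(y)_j$ is nonzero. Since $\Pr[\xi_j<t]\le t$,
$$\mathbb E\,\#\{j:|a_j|>t\}\le\min\{2\tau^{-p},(r/t)^p\}.$$
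Integrate this against $2t\,dt$, splitting at $t=r\tau$. Separately, integrate the Markov bound $\Pr[a_k^*>t]\le\min\{1,(r/t)^p/k\}$. The results are
$$\mathbb E\|a\|_2^2=O(r^2\tau^{2-p}),\qquad\mathbb Ea_k^*\le2rk^{-1/p}.\tag{3.4}$$

**Hashing.** Let $k=\lceil b^{1/4}\rceil$, and let $a'$ keep the $k$ largest entries of $a$. Except with probability $k^2/b$, these entries fall in different buckets, and then $(Sa')^*_i=a_i^*$ for all $i\le k$. In every case, both numbers lie in $[0,k\|a\|_\infty]$.

Bound $\mathbb E\|S(a-a')\|_\infty$ using Fact C.2 and (3.4). For each $i\le k$, we obtain
$$\mathbb E|(Sa)_i^*-a_i^*|=O(r)\Big(b^{-1/4}+\sqrt{\tau^{2-p}\ln(2b)/b}+b^{-1/(4p)}\ln(2b)\Big).\tag{3.5}$$
Set $K=\lceil\alpha^{-2}\rceil$ and $H_0=\lceil(K/\alpha)^p\rceil$. Some $b=(2/\alpha)^{O(1)}\tau^{2-p}\ln(2/\tau)$ makes $k\ge H_0$ and makes (3.5) at most $\alpha r/K$.

**Repetition.** Let $\Phi$ consist of $K$ independent blocks, and let $N(v)=\frac1{K\gamma_p}\sum_{t=1}^K\|v^{(t)}\|_\infty$. This map is 1-Lipschitz.

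The average of $K$ copies of $Y/\gamma_p$ has mean $r$ and standard deviation $O(\alpha r)$. Together with (3.5) for $i=1$, this gives (S1). With $H=KH_0$,
$$\mathbb E\Delta^*_H\le\sum_t\mathbb E(\Delta^{(t)})^*_{H_0}\le K\big(2rH_0^{-1/p}+\alpha r/K\big)\le3\alpha r,$$
which is (S2). Summing over the blocks gives (S3) with $\Lambda=O(K)$. ∎

> **Theorem 3.1 (ℓ_p DP Distance Query).** Fix $2<p<\infty$, and let $0<\alpha<1$. For every $d$, there is an $(\epsilon,\delta)$-DP data structure for $\ell_p^d$ with error $(1+\alpha,Z)$, where
> $$Z\le\big(\ell_\delta\ln(8n)/\alpha\big)^{O(1)}\cdot R\,\Big(\frac1\epsilon+n\,n_\star^{-1/(p-2)}\Big).$$
> For fixed $\alpha$, INIT takes $O(nd)+n^{O(1)}$ time and QUERY takes $O(d+\log n)$ time.

*Proof.* Let $P$ be a large power of $\ell_\delta\ln(8n)/\alpha$, and let $\tau=\max\{1/n,(P/n_\star)^{1/(p-2)}\}$. If $\tau>1$, answer 0, which has error at most $2n\le2n\tau$.

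Otherwise, apply Lemma 3.5 with $\alpha$ divided by a large constant. Since $\tau^{2-p}\le n_\star/P$, condition (3.2) holds, and in particular $m\le n^2$. Lemmas 3.2, 3.3 and 3.4 give the time, privacy and error bounds. ∎

## 4 Matching Lower Bounds

For a symmetric norm, define
$$\theta(\mu)=\max\Big\{\rho_{s,k}\ :\ 1\le s\le k\le d,\ \ \frac ks\rho_{s,k}^2>\mu\Big\},$$
with $\theta(\mu)=0$ if no pair qualifies. Informally, this is the largest distance scale that a sketch of length $\mu$ cannot resolve.

> **Theorem 4.1.** For each $\alpha\in[0,1)$ there are constants $c,C>0$ with the following property. For every symmetric norm and every $0\le\delta\le cn^{-3}$, any $(\epsilon,\delta)$-DP data structure with error $(1+\alpha,Z)$ satisfies
> $$Z\ge cR\Big(\frac1\epsilon+n\,\theta\big(Cn_\star\ln(2n)\big)\Big).$$

*Proof.* Put $\gamma=1-\alpha$. Let "clip" denote entrywise projection onto $[0,1]$.

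**The first term.** Let $t=\lfloor1/\epsilon\rfloor$. Compare the all-zero dataset with the dataset in which $t$ records are changed to $e_1$, on the query $0$. The expectation of $\mathrm{clip}(A/t)$ is at most $Z/t$ for the first and at least $\gamma-Z/t$ for the second. Group privacy gives $\gamma-Z/t\le eZ/t+et\delta$, so $Z=\Omega(\gamma/\epsilon)$.

**A hard family.** Let $\mu=Cn_\star\ln(2n)$, and let $\rho=\theta(\mu)$. If $\rho\le1/n$, the first term suffices. Otherwise, take a pair $(s,k)$ attaining $\rho$, and suppose for contradiction that $Z\le\gamma n\rho/8$. Set
$$D=\lfloor\mu/\rho^2\rfloor\le k/s,\qquad\sigma=\frac{\gamma\rho}{16\sqrt{2\ln(2D)}}.$$
Since $\mu/(2\rho^2)\le D\le\mu n^2$, we have $\sigma^2D=\Omega(\gamma^2n_\star C/\ln C)$. Choose $C$ large enough that
$$\gamma^2\sigma^2D>64\,n_\star.\tag{4.1}$$

For $a\in\mathbb R^D$, form $\iota(a)\in\mathbb R^d$ by repeating each entry $s$ times, padding with zeros, and dividing by $\lambda(k)$. Then $\|\iota(a)\|\le\|a\|_\infty$ and $\|\iota(e_j)\|=\rho$.

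Given $a\in[0,1]^D$, take the records $x_i=\iota(\mathrm{clip}(a+\sigma g_i))$ with $g_i\sim\mathcal N(0,I_D)$. The joint law of the $g_i$ depends on the notion of privacy.

- If $\delta=0$, all $g_i$ equal a single Gaussian vector $g$.
- If $\delta>0$, the $g_i$ are independent, and we write $g=\sum_ig_i$.

For each $j\in[D]$, ask the query $y_j=\iota(a-a_je_j)$, and put $\phi_j=\mathrm{clip}(A(y_j)/(n\rho))$.

**Accuracy forces correlation with the noise.** The distance $\|x_i-y_j\|$ is within $\sigma\|g_i\|_\infty$ of $\rho a_j$. Also $\sigma\mathbb E\|g_i\|_\infty\le\gamma\rho/16$. The error guarantee therefore gives
$$\mathbb E|\phi_j-a_j|\le\alpha a_j+\gamma/4.$$
So $\mathbb E\phi_j$ increases by at least $\gamma/2$ between $a_j=0$ and $a_j=1$.

The query $y_j$ does not depend on $a_j$. Differentiating the Gaussian density thus gives $\partial_{a_j}\mathbb E\phi_j=\sigma^{-1}\mathbb E[\phi_j\langle g,e_j\rangle]$. Integrate over $a\in[0,1]^D$ and sum over $j$. It follows that some $a$ satisfies
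$$\mathbb E\langle\phi,g\rangle\ge\gamma\sigma D/2.\tag{4.2}$$
Fix this $a$. The vector $\phi\in[0,1]^D$ is then a post-processing of the released structure.

**Pure DP.** Let $\phi'$ be computed in the same way from the all-zero dataset. By group privacy, the law of $(g,\phi)$ has density at most $e^{\epsilon n}$ with respect to the product law of $(g,\phi')$. For $t>0$, Jensen's inequality gives
$$e^{t\mathbb E\langle\phi,g\rangle}\le e^{\epsilon n}\,\mathbb Ee^{t\langle\phi',g\rangle}\le e^{\epsilon n+t^2D/2}.$$
Hence $\mathbb E\langle\phi,g\rangle\le\sqrt{2\epsilon nD}$. With (4.2), this gives $\gamma^2\sigma^2D\le8\epsilon n$, contradicting (4.1).

**Approximate DP.** Fix $i$, and compute $\phi'$ after replacing $x_i$ by 0. Put $Y=\langle\phi,g_i\rangle$ and $Y'=\langle\phi',g_i\rangle$. Since $\phi'$ is independent of $g_i$, the positive and negative parts satisfy $\mathbb EY'_+=\mathbb EY'_-\le\sqrt D/2$.

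Both $|Y|$ and $|Y'|$ are at most $\|g_i\|_1$, whose mean is at most $D$. Applying privacy conditionally on $g_1,\dots,g_n$ gives
$$\mathbb EY\le e^\epsilon\mathbb EY'_+-e^{-\epsilon}\mathbb EY'_-+2\delta D\le2\epsilon\sqrt D+2\delta D.$$
Sum over $i$ and use (4.2) to get $\gamma\sigma D/2\le2\epsilon n\sqrt D+2n\delta D$. Since $\rho>1/n$, a small enough $c$ ensures $n\delta\le\gamma\sigma/8$. Then $\gamma^2\sigma^2D\le64\epsilon^2n^2$, again contradicting (4.1). ∎

> **Corollary 4.1.** Fix $2<p<\infty$ and $\alpha<1$. Let $\delta\le cn^{-3}$ and $\mu=Cn_\star\ln(2n)$. For $\ell_p^d$ with $d>\mu^{p/(p-2)}$, the additive error must be $\tilde\Omega\big(R(\epsilon^{-1}+n\,n_\star^{-1/(p-2)})\big)$.

*Proof.* The pair $s=1$, $k=\lfloor\mu^{p/(p-2)}\rfloor+1$ shows that $\theta(\mu)\ge\frac12\mu^{-1/(p-2)}$. ∎

Substituting $n_\star=\epsilon n$ and $n_\star=\epsilon^2n^2$ into Theorem 3.1 and Corollary 4.1 yields Theorem 1.1.

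## 5 Concluding Remarks

Dimension-free private distance queries do not require an embedding into $\ell_1$. Small distances may be expensive to sketch, but failing to resolve them also costs little. The optimal additive error balances these two effects. For symmetric norms, the balance is determined by the norms of the vectors $e_1+\dots+e_k$, and for $\ell_p$ it places the thresholds at 3 and 4.

# Appendix

## A Related Work

**Private distance queries and KDE.** The closest works are [HR14, BLM+24, LHR+24]. For general metrics, [HR14] answers $k$ queries known in advance with multiplicative error $O(\log k)$. Private sums of Gaussian and exponential kernels are studied in [WNM23, BLM+24], and in [GW26] for $p$-exponential kernels with $1<p\le2$. The work [BMWZ23] privately estimates symmetric norms of a single frequency vector, which is a different task.

**Sketching.** Our sketches adapt CountSketch [CCF04], subsampling by levels [IW05], max-stability [And17], and the symmetric-norm sketch of [BBC+17]. Data-dependent sketches for $\ell_p$ that use coordinatewise medians and exponential scaling appear in [BBM+24], without privacy. In our setting, publishing the median of all $d$ input coordinates would cost a power of $d$. Lemma 3.1 lets us take the median after hashing.

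**Privacy tools and lower bounds.** Fact C.1 is a variant of private multiplicative weights [HR10, HLM12]. Hiding one large coordinate in noise is the standard hard instance for frequency moments [BJKS04, ANPW13]. The approximate-DP step of Theorem 4.1 is a fingerprinting argument [BUV14, DSS+15]. Appendix E combines record identifiers, as in [BUV14], with the hypercontractive method of [GKK+07].

## B Limitations and Future Work

**Limitations.** The bounds are tight up to logarithms for fixed $\alpha$. Their polynomial dependence on $1/\alpha$ is not optimized. The exponent of the INIT time in Theorem 3.1 depends on $p$ and $\alpha$. For general symmetric norms, the $(1+\alpha)$ structure has quasi-polynomial INIT time when $\Gamma_q$ is polylogarithmic, and can be slower otherwise.

**Future Work.** Open questions include fully polynomial preprocessing, the exact tradeoff in $\alpha$, and an analogue of $\theta$ for matrix norms.

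## C Basic Facts

**Fact C.1.** Let $\nu\in[0,\infty)^{\mathcal W}$ be a function of the dataset with $\ell_1$-sensitivity at most 4. Let $\mathcal Q$ be a finite set of functions $\mathcal W\to[-1,1]$, and let $0<\beta\le1$. An $\epsilon$-DP algorithm running in time $\mathrm{poly}(|\mathcal W|,|\mathcal Q|,1/\beta)$ outputs $\hat\nu$ with
$$\mathbb E\max_{Q\in\mathcal Q}|\langle Q,\hat\nu-\nu\rangle|\le\beta\|\nu\|_1+O\big(\beta^{-2}\epsilon^{-1}\log(2|\mathcal W|)\log(2|\mathcal Q|)\big).$$

*Proof.* Close $\mathcal Q$ under negation. Let $V=\|\nu\|_1$ and $T=\lceil2\beta^{-2}\ln(2|\mathcal W|)\rceil$. In round $t\le T$, let $\pi_t$ be the distribution on $\mathcal W$ proportional to $\exp(\beta\sum_{t'<t}Q_{t'})$. Select $Q_t$ by the exponential mechanism with parameter $\epsilon/(2T)$ and score $\langle Q,\nu-V\pi_t\rangle$, which has sensitivity at most 8.

The exponential-weights regret bound gives
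$$\sum_t\langle Q_t,\nu-V\pi_t\rangle\le V\big(\beta^{-1}\ln|\mathcal W|+\beta T/2\big)\le\beta VT.$$
So the average $\bar\pi$ of the $\pi_t$ satisfies $\mathbb E\max_Q\langle Q,\nu-V\bar\pi\rangle\le\beta V+O(T\log(2|\mathcal Q|)/\epsilon)$. Output $\hat\nu=(V+\mathsf{Laplace}(8/\epsilon))\bar\pi$. Privacy follows by composition. ∎

**Fact C.2.** Let $S$ be a signed hash with $b$ buckets, and let $\ell\ge\ln(2b)$. With probability at least $1-e^{-\ell}$,
$$\|Sa\|_\infty=O\big(\|a\|_2\sqrt{\ell/b}+\|a\|_\infty\ell\big).$$
The bound with $\ell=\ln(2b)$ also holds in expectation.

*Proof.* Each bucket is a sum of independent centered terms, bounded by $\|a\|_\infty$, with total variance $\|a\|_2^2/b$. Apply Bernstein's inequality and a union bound, then integrate the tail. ∎

**Fact C.3.** Every symmetric norm satisfies:

1. $\lambda(k)z_k^*\le\frac{\lambda(k)}k\sum_{j\le k}z_j^*\le\|z\|$;
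2. $\|(z^*_{\lceil\kappa j\rceil})_{j\le d}\|\le\|z\|/\kappa$ for $0<\kappa\le1$;
3. $\|(z^*_{\lfloor\kappa(j-1)\rfloor+1})_{j\le d}\|\ge\|z\|/\kappa$ for $\kappa\ge1$.

*Proof.* Ky Fan's dominance principle [Bha97, Chapter IV] says that $\|a\|\le\|a'\|$ whenever $\sum_{j\le k}a_j^*\le\sum_{j\le k}(a')^*_j$ for all $k$. Item 1 follows directly.

For $t\in(j-1,j]$ we have $z^*_{\lceil\kappa j\rceil}\le z^*_{\lceil\kappa t\rceil}\le z^*_{\lfloor\kappa(j-1)\rfloor+1}$. The integral of the middle term over $(0,k]$ is $\kappa^{-1}\int_0^{\kappa k}z^*_{\lceil t\rceil}dt$. Comparing it with $\kappa^{-1}\sum_{j\le k}z_j^*$ and applying dominance gives items 2 and 3. ∎

## D Symmetric Norm Distance Query

### D.1 The Sketch

Fix $0<\alpha\le1/20$, $1\le\mu\le n^2$ and $\theta(\mu)<\tau\le1$. The *levels* are the powers of two $s\le d$, and $L$ is their number. Set
$$\eta=\alpha/L,\qquad T=\Theta(\log(2nd/\alpha)),\qquad K=\lceil CT/\alpha^2\rceil,\qquad b=\lceil CKLT\mu/\eta^2\rceil.$$
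Here $C$ is a large constant, and $T$ is a multiple of 18 with $T\ge\ln(2b)$. "With high probability" means with failure probability at most $(\alpha/(2nd))^{10}$. A large enough constant in $T$ ensures this for each event below.

At level $s$, form $I_s\subseteq[d]$ by keeping each coordinate independently with probability $\pi_s=\min\{1,K/s\}$. Draw independent signed hashes $S_{s,1},\dots,S_{s,T}$ with $b$ buckets each. Define
$$\Phi(x)=\Big(S_{s,t}\big(\mathbf 1_{I_s}\,\mathrm{soft}_\tau(\lambda(s)x)\big)\Big)_{s,t},$$
where multiplication by $\mathbf 1_{I_s}$ zeroes the coordinates outside $I_s$.

For a sketch vector $v$ and $j\in I_s$, let $v[s,j]\in\mathbb R^T$ list the $T$ buckets to which $j$ is sent at level $s$. Put $D_s(v)_j=v[s,j]^*_{T/3}$ for $j\in I_s$, and $D_s(v)_j=0$ otherwise.

For a tuple $a=(a_s)_s$ of vectors in $\mathbb R^d$, define $F(a)=\|\hat a\|$, where $\hat a\in\mathbb R^d$ has entries
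$$\hat a_j=(a_s)^*_{i_j}/\lambda(s),\qquad i_j=\lceil\pi_sj\rceil,\qquad s\le j<2s.$$
The map $F$ is positively homogeneous and monotone in the absolute values of the entries. Each level supplies at most $s$ entries of $\hat a$, so
$$|F(a)-F(a')|\le\sum_s\|a_s-a'_s\|_\infty.\tag{D.1}$$
Finally, let $N(v)=F((D_s(v))_s)$. By (D.1), $N$ is $L$-Lipschitz for $\ell_\infty$.

> **Lemma D.1 (Sampling).** Fix $z\in\mathbb R^d$. With high probability, the following hold at all levels.
> 1. For $s\le k\le d$, at most $2Kk/s$ of the $k$ largest coordinates of $z$ lie in $I_s$.
> 2. $\|z\|/(1+\alpha)\le F((\lambda(s)\mathbf 1_{I_s}z)_s)\le\|z\|/(1-\alpha)$.
> 3. $(\mathbf 1_{I_s}z)^*_{2i_j-1}\ge z^*_{3j-2}$ for $s\le j<2s$.

*Proof.* By Fact C.3, item 2 follows if, for $s\le j<2s$,
$$z^*_{\lfloor(1+\alpha)(j-1)\rfloor+1}\le(\mathbf 1_{I_s}z)^*_{i_j}\le z^*_{\lceil(1-\alpha)j\rceil}.\tag{D.2}$$
When $\pi_s=1$, items 1 and 3 and (D.2) are immediate.

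Suppose $\pi_s<1$, and let $M(k)$ count the sampled coordinates among the $k$ largest. Chernoff bounds give $|M(k)-\pi_sk|\le\frac\alpha8\max\{\pi_sk,K\}$ for all $k\le d$, with high probability. This proves item 1. Since $j\ge\pi_sj\ge K\ge8/\alpha$, it also gives
$$M(\lceil(1-\alpha)j\rceil-1)<i_j,\qquad M(\lfloor(1+\alpha)(j-1)\rfloor+1)\ge i_j,\qquad M(3j-2)\ge2i_j-1,$$
whenever the arguments are at most $d$. These imply (D.2) and item 3. If an argument exceeds $d$, the corresponding lower bound is zero. ∎

> **Lemma D.2 (Hashing).** Fix a constant $q\ge1$ and $x,y\in B$. Put $z=x-y$, $r=\|z\|$ and $\Delta=\Phi(x)-\Phi(y)$.
> 1. With high probability, for all $s$ and $j\in I_s$, fewer than $T/18$ entries of $|\Delta[s,j]|$ differ from $\lambda(s)|z_j|$ by more than $\eta r+2\tau$.
> 2. With high probability, $\Delta^*_H\le\eta r$, where $H=\Gamma_q(T/\alpha)^{O(1)}$.
> 3. $\mathbb E\|\Delta\|_\infty=O(KLr)$, and always $\|\Delta\|_\infty\le d^2r$.

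*Proof.* Fix $s$, and let $a=\mathrm{soft}_\tau(\lambda(s)x)-\mathrm{soft}_\tau(\lambda(s)y)$. Then $|a|\le\lambda(s)|z|$ entrywise, and $\|a-\lambda(s)z\|_\infty\le2\tau$. By Fact C.3,
$$a_j^*\le r\rho_{s,j}\qquad(s\le j\le d).\tag{D.3}$$
Let $k\in[s,d]$ be the largest index with $\rho_{s,k}\ge\tau$. Each thresholded vector has at most $k$ nonzero entries, so $a$ has at most $2k$. For $s\le j\le k$ we have $\rho_{s,j}>\theta(\mu)$, and therefore $\rho_{s,j}^2\le\mu s/j$. It follows that
$$\sum_j(a^*_{\max\{j,s\}})^2\le sr^2+\mu sr^2\ln d+\mu sr^2\le3L\mu sr^2.$$

Call the sampled entries among the $s$ largest of $a$ the *head*, and the other sampled entries the *tail*. Apply Lemma D.1(1) to $a$. The head has at most $2K$ entries. The sequence $(a^*_{\max\{j,s\}})^2$ is a nonnegative combination of indicators of prefixes of length at least $s$, so
$$\|\text{tail}\|_2^2\le\frac{2K}s\cdot3L\mu sr^2=6KL\mu r^2.\tag{D.4}$$

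*Item 1.* In one hash, $j$ collides with another head coordinate with probability at most $2K/b$. By Chebyshev's inequality and (D.4), the other tail coordinates contribute more than $\eta r$ to its bucket with probability at most $6KL\mu/(b\eta^2)$. These probabilities sum to at most $1/40$. Apply a Chernoff bound over the $T$ hashes, and a union bound over $s$ and $j$.

*Item 2.* Let $\beta=\eta/(CT)$. By (D.3) and the definition of $\Gamma_q$, every entry of $a$ above $\beta r$ in magnitude has rank at most $s\Gamma_q\beta^{-q}$. At most $2K\Gamma_q\beta^{-q}$ entries of such rank are sampled, and they include the head. By Fact C.2 with $\ell=T$, the remaining entries contribute at most $\eta r$ to every bucket, with high probability. So at most $2KLT\Gamma_q\beta^{-q}$ entries of $|\Delta|$ exceed $\eta r$.

*Item 3.* The deterministic bound holds because $\lambda(s)\le d$ and $\|z\|_1\le dr$. By Fact C.3, the head has expected $\ell_1$ norm at most $\frac Ks\lambda(s)\sum_{j\le s}z_j^*\le Kr$. Tail entries are at most $r$, so by Fact C.2 they contribute $O(Tr)$ to every bucket, with high probability. Sum over the levels, and use the deterministic bound on the failure event. ∎

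### D.2 Error and DP Guarantees

> **Theorem D.1 (Symmetric Norm DP Distance Query).** Every symmetric norm has the following $(\epsilon,\delta)$-DP data structures. The running times assume that $\lambda$ and $\theta$ are given and that the norm can be evaluated in $\tilde O(d)$ time.
>
> **(a)** For some $P=\tilde O(1)$, there is a structure with error
> $$\big(1.98,\ \ PR\,(\epsilon^{-1}+n\,\theta(n_\star/P))\big).$$
> INIT takes $\tilde O(nd)$ time. The space and the QUERY time are $\tilde O(d)$.
>
> **(b)** Fix $q\ge1$, and let $0<\alpha<1$. For some $P=(\ell_\delta\ln(8nd)/\alpha)^{O(1)}$, there is a structure with error
> $$\big(1+\alpha,\ \ PR\,(\Gamma_q^2\,\epsilon^{-1}+n\,\theta(n_\star/P))\big).$$
> INIT takes $\exp(P\Gamma_q)$ time, and QUERY takes $O(Pd)$ time.

*Proof.* Set $\mu=n_\star/P$ and $\tau=\theta(\mu)+1/n$. If $\tau>1$, answer 0. Otherwise $\theta(\mu)<1$, so $\mu\ge1$ and the sketch above is defined. Its length is $m=LTb=\mu(T/\alpha)^{O(1)}$, so (3.2) holds for a suitable $P$.

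**Part (b).** Lemmas D.1(2) and D.2(1), together with (D.1), give $|N(\Delta)-r|\le3\alpha r+2L\tau$ with high probability. On the failure event, $N(\Delta)\le L\|\Delta\|_\infty\le Ld^2r$.

With items 2 and 3 of Lemma D.2, this shows that $(L\Phi,N/L)$ is a sparse sketch. It has accuracy $(O(\alpha),2L\tau)$, sparsity $\Gamma_q(T/\alpha)^{O(1)}$ and stretch $O(KL^2)$. Divide $\alpha$ by a large constant and apply Lemmas 3.2–3.4.

**Part (a).** Use $(\Phi,N)$ with $\alpha=1/20$. Run Steps 1 and 2 of Algorithm 1 with $U=d^2$, and define $g(x)=\min\{2,N(v(x)-c)\}$. Publish the sketch, $c$, and
$$\hat g=\sum_ig(x_i)+\mathsf{Laplace}(4/\epsilon).$$
Answer a query by $A=(\hat g+ng(y))/11$. Privacy follows by composition. Each private median can be sampled after sorting, because its score is constant between consecutive data values. There are at most $LTd$ nonempty buckets, which gives the time and space bounds.

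For $x\in X^+=\{x_1,\dots,x_n,y\}$, let $\bar z(x)=\frac1n\sum_i|x-x_i|$, with absolute values taken entrywise. Then $\|\bar z(x)\|\le\bar r(x)$. With probability $1-O(1/n)$, all of the following hold:

- $c$ is a center;
- Lemma D.2(1) holds for every pair in $X^+$;
- Lemma D.1 holds for every difference of such a pair, and for every $\bar z(x)$.

The failure event contributes $O(1)$ to the error. Rounding changes the $2\tau$ in Lemma D.2(1) to at most $4\tau$.

*Upper estimate.* For $j\in I_s$, apply Lemma 3.1 with $H=T/18$ to the $T$ buckets of $j$. This gives
$$D_s(v(x)-c)_j\le6\lambda(s)\bar z(x)_j+6\eta\bar r(x)+24\tau.$$
By monotonicity of $F$, (D.1) and Lemma D.1(2), we get $g(x)\le7\bar r(x)+24L\tau$.

*Lower estimate.* Let $z=x_i-y$, $r=\|z\|$ and $j\in I_s$. Among the $T$ buckets of $j$, fewer than $T/3$ entries of $|v(x_i)-c|$ exceed $D_s(v(x_i)-c)_j$. The same holds for $y$. Some bucket avoids both exceptions and also satisfies the estimate of Lemma D.2(1). Hence
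$$\lambda(s)|z_j|\le D_s(v(x_i)-c)_j+D_s(v(y)-c)_j+\eta r+4\tau.$$
Now use $(a+a')^*_{2k-1}\le a^*_k+(a')^*_k$, Lemma D.1(3), and Fact C.3 with $\kappa=3$. They give
$$r/3\le N(v(x_i)-c)+N(v(y)-c)+r/20+4L\tau.$$
Since $r\le2$, it follows that $r/4\le g(x_i)+g(y)+4L\tau$.

Summing both estimates and using (3.3),
$$A'/4-4Ln\tau\le\sum_ig(x_i)+ng(y)\le21A'+48Ln\tau.$$
Therefore $\mathbb E|A-A'|\le\frac{43}{44}A'+O(Ln\tau+1/\epsilon)$. ∎

Part (a) matches Theorem 4.1 for every $n$, up to logarithmic factors in the error and in the argument of $\theta$. For fixed $\alpha$, so does part (b) whenever $\Gamma_q$ is polylogarithmic for some fixed $q$.

> **Corollary D.1.** Let $\Gamma=\Gamma_3$ if $\delta=0$, and $\Gamma=\sqrt{\Gamma_4}$ if $\delta>0$.
> 1. For every $n$, error $(1.98,\tilde O(R\Gamma/\epsilon))$ is achievable.
> 2. If $\Gamma$ is polylogarithmic in $d$, then error $(1+\alpha,\tilde O(R/\epsilon))$ is achievable for every $n$ and each fixed $\alpha>0$.
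> 3. For each fixed $\alpha<1$, there is an $n=O(d/\epsilon)$ at which the additive error must be $\tilde\Omega(R\Gamma/\epsilon)$, provided $\delta\le cn^{-3}$.

*Proof.* The definitions give $\theta(\mu)\le\min\{\Gamma_3/\mu,\sqrt{\Gamma_4/\mu}\}$. Items 1 and 2 then follow from Theorem D.1, with $q=3$ or $q=4$.

For item 3, take a pair $(s,k)$ attaining $\Gamma$, and let $\mu=\frac ks\rho_{s,k}^2\le d$. Choose the largest $n\ge1/\epsilon$ with $Cn_\star\ln(2n)<\mu$. Then $n_\star=\tilde\Omega(\mu)$, and Theorem 4.1 gives $Z\ge cn\rho_{s,k}=\tilde\Omega(\Gamma/\epsilon)$. If no such $n$ exists, then $\Gamma=O(\log(2/\epsilon))$, and the first term of Theorem 4.1 suffices at $n=\lceil1/\epsilon\rceil$. ∎

## E ℓ_∞ Distance Query

For $\ell_\infty$, Theorem D.1(b) gives additive error $\tilde O(Rd^2/\epsilon)$ for fixed $\alpha$. The next theorem shows that the exponent 2 of $\Gamma_q$ cannot be lowered under pure DP.

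> **Theorem E.1.** Fix an integer $k\ge2$ and $\alpha\le2^{-k-4}$. For all large $d$, there is an $n$ at which every $\epsilon$-DP structure for $\ell_\infty^d$ with error $(1+\alpha,Z)$ has $Z=\Omega_k(Rd^{2-1/k}/\epsilon)$.

*Proof.* Let $m=\lfloor d/2\rfloor$ and $t=\lceil cm^{1-1/k}/\epsilon\rceil$, for a small constant $c=c(k)$. Draw $\xi_1,\dots,\xi_m$ independently and uniformly from $\{\pm1\}^m$. The dataset has $t$ copies of each point $(e_i,\xi_i)$, so $n=mt$. Let $\mathcal D$ be the released structure. We may assume that its answers lie in $[0,2n]$.

For $I,J\subseteq[m]$, consider the query $y_{I,J}=(-\mathbf 1_{[m]\setminus I},\mathbf 1_J)$. Its distance from $(e_i,\xi_i)$ is 1 if $i\in I$ and $\xi_{ij}=1$ for all $j\in J$. Otherwise the distance is 2.

Let $J$ be an independent uniform $k$-subset of $[m]$. Write $\chi_J(\xi)=\prod_{j\in J}\xi_j$ and $I=\{i:\chi_J(\xi_i)=1\}$. The true answer at $y_{I,J}$ has mean $2n-2^{-k}n$, while the true answer at $y_{I^c,J}$ is $2n$. Hence
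$$\mathbb EA(y_{I^c,J})-\mathbb EA(y_{I,J})\ge2^{-k}n-4\alpha n-2Z.\tag{E.1}$$

We now show that $I$ is nearly uniform given $\mathcal D$ and $J$. Condition on $\mathcal D$ and $\xi_1,\dots,\xi_{i-1}$. By group privacy, $\xi_i$ then has a density $f\le e^{\epsilon t}$ with respect to the uniform law.

The Bonami–Beckner inequality [OD14] states that $\sum_J\kappa^{|J|}\hat f(J)^2\le\|f\|_{1+\kappa}^2$ for $0\le\kappa\le1$. For large $d$ we have $\epsilon t\ge1$, and taking $\kappa=1/(\epsilon t)$ gives
$$\sum_{|J|=k}\hat f(J)^2\le e^2(\epsilon t)^k.$$
A random sign with mean $u$ has KL divergence at most $u^2$ from a uniform sign. By the chain rule and convexity, the expected divergence of $I$ from uniform, given $\mathcal D$ and $J$, is at most
$$m\,e^2(\epsilon t)^k\Big/\binom mk\le e^2(2ck)^k.$$
The uniform law is invariant under complementation. So for small $c$, Pinsker's inequality bounds the left side of (E.1) by $2^{-k-2}n$. It follows that $Z\ge2^{-k-2}n=\Omega_k(d^{2-1/k}/\epsilon)$. ∎

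## References

- [And17] A. Andoni. High frequency moments via max-stability. ICASSP, 2017.
- [ANPW13] A. Andoni, H. Nguyen, Y. Polyanskiy, Y. Wu. Tight lower bound for linear sketches of moments. ICALP, 2013.
- [BBC+17] J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer, L. Yang. Streaming symmetric norms via measure concentration. STOC, 2017.
- [BBM+24] Y. Bao, A. Baweja, N. Menand, E. Waingarten, N. White, T. Zhang. Average-distortion sketching. arXiv preprint, 2024.
- [Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.
- [BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- [BLM+24] A. Backurs, Z. Lin, S. Mahabadi, S. Silwal, J. Tarnawski. Efficiently computing similarities to private datasets. ICLR, 2024.
- [BMWZ23] V. Braverman, J. Manning, Z. S. Wu, S. Zhou. Private data stream analysis for universal symmetric norm estimation. RANDOM, 2023.
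- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- [CCF04] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. Theoretical Computer Science, 2004.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
- [GKK+07] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC, 2007.
- [GW26] B. Gorodissky, T. Wagner. Locality sensitive hashing for p-exponential kernels with applications to density estimation. arXiv:2610.05174.
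- [HLM12] M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. NeurIPS, 2012.
- [HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- [HR14] Z. Huang, A. Roth. Exploiting metric structure for efficient private query release. SODA, 2014.
- [IW05] P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC, 2005.
- [LHR+24] E. Liu, J. Y.-C. Hu, A. Reneau, Z. Song, H. Liu. Differentially private kernel density estimation. arXiv:2409.01688.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [WNM23] T. Wagner, Y. Naamad, N. Mishra. Fast private kernel density estimation via locality sensitive quantization. ICML, 2023.
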